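# A short proof that the Pólya-Gamma Gibbs sampler with a proper normal prior is uniformly ergodic

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi and Hobert (2013) showed that the Pólya-Gamma Gibbs sampler for Bayesian logistic regression with a proper normal prior is uniformly ergodic, by bounding its transition density below by an explicit multiple of a normal density. This note derives their bound from one application of Jensen's inequality. The only fact needed about the latent variables is that their means are at most $1/4$. For $n$ observations, the argument multiplies the original constant by $(2e^{1/4})^n$, and the new constant is the largest possible for the same normal density.

**AMS 2000 subject classifications:** Primary 60J05; secondary 62F15.

**Keywords and phrases:** Data augmentation, Jensen's inequality, logistic regression, minorization condition, Pólya-Gamma distribution.

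**Contents**

1. Introduction
2. Polson, Scott and Windle's algorithm
3. Uniform ergodicity

References

## 1. Introduction

Suppose that binary responses $y=(y_1,\ldots,y_n)^T$ follow a logistic regression model with covariates $x_1,\ldots,x_n\in\mathbb{R}^p$ and coefficient vector $\beta\in\mathbb{R}^p$. Give $\beta$ the $\mathrm{N}_p(b,B)$ prior, where $B$ is positive definite, and write $\pi(\beta)$ for its density. The posterior density is

$$
\pi(\beta\mid y)=\frac{\pi(\beta)}{c(y)}\prod_{i=1}^n\frac{e^{y_ix_i^T\beta}}{1+e^{x_i^T\beta}},
$$

where $c(y)$ is the marginal probability of the data. Posterior expectations generally have no closed form. They are often estimated with the data augmentation algorithm of Polson, Scott and Windle (2013) (hereafter PS&W), a logistic counterpart of Albert and Chib's (1993) sampler for probit regression.

To state the algorithm, let $X$ be the matrix with rows $x_1^T,\ldots,x_n^T$, let $1_n$ be the vector of $n$ ones, and for $w\in[0,\infty)^n$ put

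$$
a=X^T\big(y-\tfrac12 1_n\big)+B^{-1}b,\qquad
\Sigma(w)=\big(X^T\operatorname{diag}(w)X+B^{-1}\big)^{-1},\qquad
\mu(w)=\Sigma(w)a .
$$

The Pólya-Gamma distribution $\mathrm{PG}(1,c)$ is defined in Section 2.

---

**One transition of PS&W's chain from the state $\beta'$:**

1. Generate independent $W_i\sim\mathrm{PG}(1,|x_i^T\beta'|)$, $i=1,\ldots,n$, and set $W=(W_1,\ldots,W_n)^T$.
2. Generate the new state from $\mathrm{N}_p\big(\mu(W),\Sigma(W)\big)$.

---

Choi and Hobert (2013, Proposition 3.1) (hereafter C&H) proved that, for every $X$ and $y$, the transition density of this chain is at least an explicit multiple of a fixed normal density. The chain is therefore uniformly ergodic, and ergodic averages of square integrable functions obey a central limit theorem (see, e.g., Roberts and Rosenthal, 2004). C&H bound a determinant and a quadratic form by eigenvalue arguments, integrate out the latent variables with the Pólya-Gamma Laplace transform, and pass from the resulting hyperbolic cosines to a normal density through four scalar inequalities. Wang and Roy (2018) carried this method over to mixed models, and Nishimura and Suchard (2019) built on it to treat shrinkage priors.

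Recently, Brown and Khare (2026, Theorem 4.1) gave an easier route to uniform ergodicity. They bound the second moment of the next state uniformly in the current state, establish a minorization on a ball, and combine the two by a general convergence theorem. Their conclusion also covers unbounded test functions, but the global minorization that their argument supplies is for two steps of the chain, so it does not recover C&H's one-step bound. Other work on this chain concerns its spectrum (Davis and Hobert, 2021) and its mixing time from suitable starting distributions (Lee and Zhang, 2024).

In this note we prove the one-step bound directly, again for every $X$ and $y$, and with a larger constant. The idea is to leave the normal density in step 2 unnormalized. It is then a convex, nonincreasing function of $w$, so its normalizing constant is largest at $w=0$, and Jensen's inequality allows $W$ to be replaced by its mean. The proof consists of the elementary Lemma 3.1 and the single display (3.3). It uses no matrix inequalities, hyperbolic functions or drift condition.

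Section 2 recalls the construction of the sampler. Section 3 proves the minorization and then shows that its constant is sharp.

## 2. Polson, Scott and Windle's algorithm

The material in this section is standard. Let $g$ be the density of

$$
\frac{2}{\pi^2}\sum_{l=1}^\infty\frac{E_l}{(2l-1)^2},
$$

where $E_1,E_2,\ldots$ are independent standard exponential variables. Since $\sum_{l\ge1}(2l-1)^{-2}=\pi^2/8$, the mean of $g$ is $1/4$. For $c\ge0$, the $\mathrm{PG}(1,c)$ distribution has density proportional to $e^{-c^2u/2}g(u)$, $u>0$.

For $\beta\in\mathbb{R}^p$ and $w\in[0,\infty)^n$, define

$$
q(\beta,w)=\exp\Big\{a^T\beta-\frac12\beta^TB^{-1}\beta-\frac12\sum_{i=1}^n w_i(x_i^T\beta)^2\Big\},
\qquad
Z(w)=\int_{\mathbb{R}^p}q(\beta,w)\,d\beta .
$$

The exponent equals $a^T\beta-\frac12\beta^T\Sigma(w)^{-1}\beta$. Writing $\phi(\cdot\,;\mu,\Sigma)$ for the $\mathrm{N}_p(\mu,\Sigma)$ density, we therefore have

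$$
\frac{q(\beta,w)}{Z(w)}=\phi\big(\beta;\mu(w),\Sigma(w)\big),
\qquad
Z(w)=(2\pi)^{p/2}|\Sigma(w)|^{1/2}\exp\big\{\tfrac12a^T\Sigma(w)a\big\}. \tag{2.1}
$$

Thus the transition density of the chain is

$$
k(\beta\mid\beta')=\mathrm{E}\left[\frac{q(\beta,W)}{Z(W)}\right], \tag{2.2}
$$

where $W$ is generated from $\beta'$ as in step 1.

To see why the posterior is invariant, recall the Laplace transform

$$
\int_0^\infty e^{-z^2u/2}g(u)\,du=\frac1{\cosh(z/2)},\qquad z\in\mathbb{R} \tag{2.3}
$$

(see Biane, Pitman and Yor, 2001, or PS&W). Together with the identity $1+e^z=2e^{z/2}\cosh(z/2)$, it shows that the joint density proportional to $q(\beta,w)\prod_{i=1}^n g(w_i)$ has $\beta$-marginal $\pi(\beta\mid y)$. Steps 1 and 2 sample from the two conditionals of this joint density, so the transition preserves $\pi(\beta\mid y)$.

## 3. Uniform ergodicity

Let $k^j$ be the $j$-step transition density. The chain is *uniformly ergodic* if there are constants $M<\infty$ and $\rho\in[0,1)$ such that the total variation distance to the posterior satisfies

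$$
\frac12\int_{\mathbb{R}^p}\big|k^j(\beta\mid\beta')-\pi(\beta\mid y)\big|\,d\beta\le M\rho^j
\qquad\text{for all }\beta'\in\mathbb{R}^p,\ j\ge1 . \tag{3.1}
$$

Doeblin's classical criterion states that if $k(\beta\mid\beta')\ge\delta h(\beta)$ for all $\beta,\beta'$, where $\delta>0$ and $h$ is a probability density, then (3.1) holds with $M=1$ and $\rho=1-\delta$ (see, e.g., Roberts and Rosenthal, 2004, Theorem 8). Indeed, when the kernel is applied to a difference of two probability measures, the part $\delta h$ cancels, and what remains is a nonnegative kernel of total mass $1-\delta$.

For $t\ge0$, abbreviate

$$
\Sigma_t=\Sigma(t1_n)=(tX^TX+B^{-1})^{-1},\qquad \mu_t=\Sigma_ta .
$$

The main result is as follows.

**Proposition 3.1.** *Let $X$, $y\in\{0,1\}^n$ and $b$ be arbitrary, and let $B$ be positive definite. For every $t\ge1/4$ and all $\beta,\beta'\in\mathbb{R}^p$,*

$$
k(\beta\mid\beta')\ge\delta_t\,\phi(\beta;\mu_t,\Sigma_t),
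\qquad\text{where}\quad
\delta_t=\frac{|\Sigma_t|^{1/2}}{|B|^{1/2}}\exp\Big\{\frac12a^T\Sigma_ta-\frac12a^TBa\Big\}. \tag{3.2}
$$

*In particular, the chain is uniformly ergodic, with $M=1$ and $\rho=1-\delta_{1/4}$ in (3.1).*

**Remark 3.1.** The case $t=1/2$ contains C&H's Proposition 3.1. In their notation, $s=B^{1/2}a$, $\Sigma_*=\Sigma_{1/2}$ and $m_*=\mu_{1/2}$, so that $s^Ts=a^TBa$ and $m_*^T\Sigma_*^{-1}m_*=a^T\Sigma_{1/2}a$. Their result is $k(\beta\mid\beta')\ge\delta\,\phi(\beta;m_*,\Sigma_*)$ with

$$
\delta=\frac{|\Sigma_*|^{1/2}}{|B|^{1/2}}\exp\Big\{\frac12m_*^T\Sigma_*^{-1}m_*-\frac12s^Ts\Big\}\,2^{-n}e^{-n/4}
=2^{-n}e^{-n/4}\,\delta_{1/2}.
$$

Thus (3.2) gives the same inequality with the factor $2^{-n}e^{-n/4}$ removed.

The proof uses one known fact. It can be read off from PS&W's formula for the Pólya-Gamma mean, but it also follows directly from the definition, by the usual argument for Chebyshev's covariance inequality.

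**Lemma 3.1.** *If $U\sim\mathrm{PG}(1,c)$ with $c\ge0$, then $\mathrm{E}U\le1/4$.*

*Proof.* On either side of $u=1/4$, we have $(u-\frac14)e^{-c^2u/2}\le(u-\frac14)e^{-c^2/8}$. Integrate against $g$. The left side becomes a positive multiple of $\mathrm{E}U-\frac14$, and the right side becomes $0$ because $g$ has mean $1/4$. □

*Proof of Proposition 3.1.* As a function of $w$, $q(\beta,w)$ is the exponential of an affine function with nonpositive slopes. It is therefore convex, and nonincreasing in each coordinate. Integrating $q(\beta,w)\le q(\beta,0)$ over $\beta$ gives $Z(w)\le Z(0)$. Applying this bound, Jensen's inequality and Lemma 3.1 to (2.2), in that order, we obtain

$$
k(\beta\mid\beta')
\;\ge\;\frac{\mathrm{E}\,q(\beta,W)}{Z(0)}
\;\ge\;\frac{q(\beta,\mathrm{E}W)}{Z(0)}
\;\ge\;\frac{q(\beta,t1_n)}{Z(0)}
\;=\;\frac{Z(t1_n)}{Z(0)}\,\phi(\beta;\mu_t,\Sigma_t). \tag{3.3}
$$

By (2.1), $Z(t1_n)/Z(0)=\delta_t$. This proves (3.2), and Doeblin's criterion gives uniform ergodicity. □

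**Remark 3.2.** The ingredients have precedents. The inequality $Z(w)\le Z(0)$ is what C&H's determinant and quadratic-form bounds yield when combined. Here it is immediate because $Z$ is kept as an integral. Pólya-Gamma means have been used in drift calculations, for example by Nishimura and Suchard (2019, Section 3.3). Gaussian lower bounds on the logistic *likelihood* are also classical. The one with curvature $X^TX/4$ is due to Böhning and Lindsay (1988), and Durante and Rigon (2019) identified the bound of Jaakkola and Jordan (2000) as a variational bound for the Pólya-Gamma augmentation. In (3.3), convexity is applied to the *transition density*, where it takes the place of the exact integration over $w$ and all of the estimates that follow it.

**Remark 3.3.** C&H's other result, their Proposition 3.2, states that the posterior moment generating function is finite everywhere. This also has a short proof. The likelihood is at most one, so $\pi(\beta\mid y)\le\pi(\beta)/c(y)$, and the normal prior has an everywhere finite moment generating function.

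We close by showing that the short argument loses nothing in the constant. This fact plays no part in the proof above.

**Proposition 3.2.** *In the setting of Proposition 3.1, fix $t\ge1/4$. If $k(\beta\mid\beta')\ge\delta\,\phi(\beta;\mu_t,\Sigma_t)$ for all $\beta,\beta'\in\mathbb{R}^p$, then $\delta\le\delta_t$.*

**Remark 3.4.** Proposition 3.2 concerns one-step minorization by the stated normal density. It does not exclude a larger constant for another density, and it does not identify the chain's rate of convergence. In large problems $\delta_t$ can still be too small for (3.1) to be numerically useful.

*Proof.* If $U\sim\mathrm{PG}(1,c)$, then (2.3) gives

$$
\mathrm{E}e^{-U}=\frac{\cosh(c/2)}{\cosh\big(\sqrt{c^2+2}\,/2\big)}\longrightarrow1\qquad\text{as }c\to\infty,
$$

so $U\to0$ in probability. Choose $v\in\mathbb{R}^p$ that is not orthogonal to any nonzero $x_i$, take $\beta'=rv$, and let $r\to\infty$. Then $W_i\to0$ in probability for every $i$ with $x_i\ne0$.

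Let $A$ be a ball centered at the origin. The function $w\mapsto\int_Aq(\beta,w)\,d\beta/Z(w)$ is bounded by one, is continuous on $[0,\infty)^n$ by dominated convergence, and does not depend on the coordinates $w_i$ for which $x_i=0$. Hence, by (2.2),

$$
\int_A\frac{q(\beta,0)}{Z(0)}\,d\beta
=\lim_{r\to\infty}\int_Ak(\beta\mid rv)\,d\beta
\ge\delta\int_A\frac{q(\beta,t1_n)}{Z(t1_n)}\,d\beta .
$$

Divide by the volume of $A$ and let its radius tend to zero. Since $q$ is continuous and $q(0,w)=1$ for every $w$, we obtain $\delta\le Z(t1_n)/Z(0)=\delta_t$. □
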